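# When Two-Phase-SQP Has Higher Order Than Two Newton-SQP Steps: A Jordan-Algebra Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** One iteration of the two-phase-SQP method of Chakraborty and Panda solves as many quadratic subproblems as two Newton-SQP iterations. We determine when it has the higher local order, for smooth equality-constrained problems under the full-rank and second-order sufficient conditions. This happens exactly when the third derivative of the Lagrangian defines a Jordan algebra in which fourth powers do not all vanish, and two explicit identities fix the next two derivatives. If a constraint is curved along a tangent direction, the order is exactly three. Order four can persist under all small linear and right-hand-side perturbations only if the feasible set is locally affine and the objective on it is a separable sum of $9/4$-th powers and a quadratic. We also classify the analytic problems solved locally in one iteration, and we find the limiting ratio of iteration counts for two classes of problems.

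**Keywords** Constrained optimization · Two-phase-SQP method · Order of convergence · Jordan algebra

**Mathematics Subject Classification** 90C30 · 90C55 · 65H10 · 17C50

## 1 Introduction

The local theory of sequential quadratic programming (SQP) rests on its equivalence with Newton's method for the Karush-Kuhn-Tucker (KKT) system (see [1,2]). Chakraborty and Panda [3] added a second quadratic subproblem, built from the average of two KKT matrices, and proved cubic convergence. Their two-phase-SQP (TP-SQP) scheme is the trapezoidal Newton method of Weerakoon and Fernando [4] (see [5] for systems) applied to the gradient of the Lagrangian. They close by recommending it for problems on which it needs about half as many iterations as Newton-SQP. They do not say which problems these are.

Two Newton steps have order at least four, so the question concerns problems on which TP-SQP exceeds its nominal order. In one variable such questions are classical. Gerlach [6] gave conditions for Newton's method to have higher order, and Halley's method is exact on linear fractional functions (see [7], and [8] for a recent matrix version of the method). For the trapezoidal method the cubic error term is known [4,5], but we know of no description of the problems with higher order. For general systems of equations there is little to describe, because any quadratic term can be completed to give any order. We show that optimization problems are far more rigid.

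In this paper, we prove the following at a solution satisfying the full-rank and second-order sufficient conditions.

- A constraint that is curved along a tangent direction forces order exactly three (Theorem 4.1).
- Order five forces the third derivative of the Lagrangian to define a Jordan algebra. This leads to necessary and sufficient conditions for every higher order, and for an order above that of two Newton steps (Theorems 4.2 and 4.3).
- The advantage in order never holds on an open set of linear and right-hand-side perturbations. Order four on such a set requires a locally affine feasible set and an objective built from $9/4$-th powers and a quadratic (Theorem 4.4).
- For analytic unconstrained or linearly constrained problems that are not quadratic on the feasible set, the ratio of iteration counts tends to $\log 2/\log 3$, except in the $9/4$ family, where it tends to $1/2$. This holds for almost every small linear perturbation and almost every nearby feasible start. The limit $\log2/\log3$ also holds for a class of quadratically constrained problems that contains both examples of [3] (Theorem 4.6).

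The closest earlier work is geometric. Hildebrand [9] attached the same algebra, up to sign, to a function with nondegenerate Hessian. He showed that the Jordan identity is the integrability condition for the third derivative to be parallel, and he used this to characterize the barriers of symmetric cones. We borrow from him the construction of potentials from power series and a uniqueness argument along rays. His hypothesis is a differential equation on an open set, whereas Theorem 4.2 concerns an iteration at one solution. The differential equation in Theorem 4.4 differs from his and has different solutions.

Section 2 recalls the method, and Sect. 3 introduces the algebra. The main results are proved in Sect. 4. Section 5 treats other second phases, including Halley's. Examples and conclusions follow in Sects. 6 and 7.

## 2 Background: Existing Two-Phase-SQP Method

Consider

$$\text{(EP):}\quad \min f(x)\quad\text{s.t.}\quad h(x)=0,$$

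where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are defined and $C^\infty$ near $x^*$. We allow $m=0$. Let $\mathscr L(x,\lambda)=f(x)-\lambda^{\mathrm T}h(x)$, let $A(x)$ be the Jacobian of $h$, and let $u^*=(x^*,\lambda^*)$ be a KKT point. Write $A=A(x^*)$, $H=\nabla^2_{xx}\mathscr L(u^*)$ and $Z=\ker A$.

**Assumptions** (in force throughout)

(A-1) $A$ has rank $m$.

(A-2) $H$ is positive definite on $Z$.

Then the symmetric matrix

$$K=\nabla^2\mathscr L(u^*)=\begin{bmatrix}H&-A^{\mathrm T}\\-A&0\end{bmatrix}$$

is nonsingular. Neither method changes when the KKT system is multiplied by a constant nonsingular matrix, so we work with

$$F(e)=K^{-1}\nabla\mathscr L(u^*+e),\qquad e\in V:=\mathbb R^{n+m}.$$

By [3, (4.1)], one iteration of Newton-SQP or of TP-SQP maps the primal-dual error $e$ to, respectively,

$$N(e)=e-F'(e)^{-1}F(e),\qquad T(e)=e-2\big[F'(e)+F'(N(e))\big]^{-1}F(e).\tag{2.1}$$

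For a smooth map $G$, let $G_k$ be its Taylor term of degree $k$ at $0$. The *order* $\operatorname{ord}G$ is the least $k$ with $G_k\ne0$, or $\infty$ if there is none. Thus $\operatorname{ord}T\ge p$ means $\|T(e)\|=O(\|e\|^p)$. Both $T$ and $N\circ N$ cost two subproblems, and $\operatorname{ord}(N\circ N)\ge4$. We say that TP-SQP *wins* if $\operatorname{ord}T>\operatorname{ord}(N\circ N)$, and that it *ties* if the two orders are equal.

## 3 The Algebra of a KKT Point

Define a nondegenerate symmetric form and a commutative product on $V$ by

$$\langle a,b\rangle=a^{\mathrm T}Kb,\qquad \langle ab,c\rangle=\tfrac12D^3\mathscr L(u^*)[a,b,c].\tag{3.1}$$

The form is *invariant*, meaning that every operator $M_a:b\mapsto ab$ is self-adjoint. Put $e^1=e$ and $e^{k+1}=e\,e^k$. Then $F_1=e$ and $F_2=e^2$. In general $e^4\neq e^2e^2$.

The algebra is a *Jordan algebra* if $M_eM_{e^2}=M_{e^2}M_e$ for all $e$. In that case $e^ie^j=e^{i+j}$ for all $i,j$ [10, Chap. II], and a power series $\chi(t)$ without constant term can be evaluated at $e$.

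We call a map $G:V\to V$ a *gradient* if $\langle G(e),v\rangle=Dq(e)v$ for some scalar function $q$. Every $F_k$ is a gradient.

**Lemma 3.1** *The map $R(e)=\frac12[F'(e)+F'(N(e))]e-F(e)$ has the same order and leading term as $T$. Its order is at least three, and*

$$R_3=\tfrac12F_3+e^3,\qquad R_4=F_4+2eF_3-2e^4.\tag{3.2}$$

*For $k\ge3$, the difference $R_k-(\frac k2-1)F_k$ depends only on $F_2,\dots,F_{k-1}$.*

*Proof* By (2.1), $R(e)=(I+O(\|e\|))T(e)$. Euler's identity gives, as Taylor series, $F'(e)N(e)=\sum_k(k-1)F_k$. Hence $N_k$ depends only on $F_2,\dots,F_k$, and

$$N_2=e^2,\qquad N_3=2F_3-2e^3.\tag{3.3}$$

Likewise,

$$R=\sum_{k\ge2}\big(\tfrac k2-1\big)F_k+\tfrac12\big(F'(N)-I\big)e.$$

The last term equals $eN+O(\|e\|^5)$, which gives (3.2). Its part of degree $k$ involves only $N_j$ with $j\le k-1$ and $F_j$ with $2j\le k+1$. ∎

Thus the condition $\operatorname{ord}T\ge p$ determines $F_3,\dots,F_{p-1}$ uniquely from $F_2$. For a general system of equations this puts no restriction on $F_2$. For (EP), the terms so determined must be gradients.

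**Lemma 3.2** *If $\alpha e^4+\beta e^2e^2$ is a gradient and $\alpha\ne4\beta$, then $V$ is a Jordan algebra.*

*Proof* Let $q(e)=\langle e^4,e\rangle=\langle e^3,e^2\rangle=\langle e^2e^2,e\rangle$. By Euler's identity, the given map is the gradient of $(\alpha+\beta)q/5$. Invariance gives

$$Dq(e)v=\langle e^2e^2,v\rangle+4\langle e^2(ev),e\rangle=\langle e^2e^2+4e^4,v\rangle .$$

Therefore $5(\alpha e^4+\beta e^2e^2)=(\alpha+\beta)(4e^4+e^2e^2)$, that is, $(\alpha-4\beta)(e^4-e^2e^2)=0$. So $e^4=e^2e^2$.

The rest is a classical argument (compare [11, Chap. V]). Differentiating this identity gives

$$M_{e^3}+M_eM_{e^2}+2M_e^3=4M_{e^2}M_e.\tag{3.4}$$

Subtracting the adjoint of (3.4) gives $5(M_eM_{e^2}-M_{e^2}M_e)=0$. ∎

For a scalar series $\chi(t)=t+t^2+\cdots$, let $n_\chi$ and $\tau_\chi$ be the series obtained from (2.1) with $\chi$ in place of $F$.

**Lemma 3.3** *If $V$ is a Jordan algebra and $F$ has Taylor series $\chi(e)$, then $N$, $N\circ N$ and $T$ have Taylor series $n_\chi(e)$, $(n_\chi\circ n_\chi)(e)$ and $\tau_\chi(e)$.*

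*Proof* Let $\alpha,\beta$ be scalar series without constant term. The subalgebra generated by $e$ is associative, so $F'(\alpha(e))\beta(e)$ is the series $\chi'(\alpha(t))\beta(t)$ evaluated at $e$. Hence the scalar steps, evaluated at $e$, solve the two linear systems in (2.1). The formal solutions are unique because both matrices are invertible at $e=0$. Composition of series also commutes with evaluation at $e$. ∎

**Lemma 3.4** *There is a unique series $\varphi(t)=\sum_{k\ge1}a_kt^k$ with $a_1=a_2=1$ and $\tau_\varphi=0$. It converges for $|t|\le1/28$, and*

$$\varphi(t)=t+t^2-2t^3+6t^4-22t^5+\cdots .$$

*Proof* Write $g=\varphi'-1=\sum_{j\ge1}g_jt^j$, so that $g_1=2$ and

$$n_\varphi=\frac1{1+g}\sum_{j\ge1}\frac j{j+1}\,g_jt^{j+1}.$$

The condition $\tau_\varphi=0$ reads $t(\varphi'+\varphi'\circ n_\varphi)=2\varphi$. In terms of coefficients,

$$g_j=-\frac{j+1}{j-1}\,[t^j]\,(g\circ n_\varphi),\qquad j\ge2 .$$

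The right side involves only $g_1,\dots,g_{j-1}$. This gives existence, uniqueness and the stated coefficients.

Let $\Gamma_j(t)=\sum_{i\le j}|g_i|t^i$ and $r=1/28$. Suppose $\Gamma_j(r)\le1/7$, as is true for $j=1$. Taking absolute values in the recursion gives

$$\Gamma_{j+1}(r)\le2r+3\,\Gamma_j\!\left(\frac{r\,\Gamma_j(r)}{1-\Gamma_j(r)}\right)\le2r+3\,\Gamma_j(r/6)\le\frac1{14}+\frac1{14}.$$

So the bound holds for all $j$. ∎

We use the following facts from [10, Chaps. III–V]. A Jordan algebra with a unit and a positive definite invariant form is called *Euclidean*. It is an orthogonal sum of simple ideals, and on each of them the form is a positive multiple of $\operatorname{tr}(ab)$. The simple Euclidean algebras are the real, complex and quaternionic Hermitian matrices, the spin factors, and one exceptional algebra. Each of them other than $\mathbb R$ contains an idempotent $c$ for which $M_c$ has the eigenvalue $1/2$.

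**Lemma 3.5** *A finite-dimensional real Jordan algebra with a positive definite invariant form is an orthogonal sum of ideals $Z_0\oplus Z_1\oplus\dots\oplus Z_r$, $r\ge 0$. The product vanishes on $Z_0$, and $Z_1,\dots,Z_r$ are simple Euclidean algebras.*

*Proof* Let $Z_0=\{a:M_a=0\}$. By invariance, $Z_0^\perp$ is an ideal. If $a^2=0$, then (3.4) gives $M_a^3=0$, and so $M_a=0$ by self-adjointness. Hence $Z_0^\perp$ has no nonzero nilpotent element. If it is nonzero, it is therefore semisimple and has a unit [11, Chap. IV], so it is Euclidean. ∎

## 4 Convergence Analysis

Let $\Lambda=\{0\}\times\mathbb R^m\subset V$. Its orthogonal complement for the form (3.1) is $\Lambda^\perp=Z\times\mathbb R^m$. For $e=(d,\nu)\in\Lambda^\perp$ we have $\langle e,e\rangle=d^{\mathrm T}Hd$. By (A-2), this vanishes only for $e\in\Lambda$.

**Theorem 4.1** *If $\operatorname{ord}T\ge4$, then $\Lambda$ is an ideal of $V$ and*

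$$\nabla^2h_i(x^*)\,d=0\qquad\text{for all }d\in Z,\ i=1,\dots,m.\tag{4.1}$$

*Hence, if (4.1) fails, TP-SQP has order exactly three for every objective satisfying the assumptions.*

*Proof* Let $\ell=(0,\nu)$ and $\ell'$ lie in $\Lambda$, and let $a\in V$. Since $\mathscr L$ is affine in $\lambda$, we have $\langle a\ell,\ell'\rangle=0$. So $\ell^2=0$ and $a\ell\in\Lambda^\perp$.

Write $e_x$ for the primal part of $e$. Then $\langle F(e),\ell\rangle=-\nu^{\mathrm T}h(x^*+e_x)$, so $\langle F_3(a+\ell),\ell\rangle=\langle F_3(a),\ell\rangle$. Using (3.2) and $\langle e^3,\ell\rangle=\langle e^2,e\ell\rangle$, we get

$$\langle R_3(a+\ell)-R_3(a),\ell\rangle=\langle a^2+2a\ell,a\ell\rangle-\langle a^2,a\ell\rangle=2\langle a\ell,a\ell\rangle .$$

If $R_3=0$, it follows that $a\ell\in\Lambda$, so $\Lambda$ is an ideal. For $d\in Z$ we then have

$$0=\langle a\ell,(d,0)\rangle=-\tfrac12\sum_i\nu_i\,a_x^{\mathrm T}\nabla^2h_i(x^*)d .$$

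Since $a$ and $\nu$ are arbitrary, (4.1) follows. ∎

**Theorem 4.2**

*(i) $\operatorname{ord}T\ge4$ if and only if $F_3=-2e^3$.*

*(ii) For $5\le p\le\infty$, $\operatorname{ord}T\ge p$ if and only if $V$ is a Jordan algebra and $F_k=a_ke^k$ for all $k<p$.*

*(iii) TP-SQP wins if and only if $V$ is a Jordan algebra, $e^4\not\equiv0$, $F_3=-2e^3$ and $F_4=6e^4$.*

*Proof* Part (i) follows from (3.2).

If $\operatorname{ord}T\ge5$, then (3.2) also gives $F_4=6e^4$. Since $F_4$ is a gradient, Lemma 3.2 shows that $V$ is a Jordan algebra. In a Jordan algebra, the choice $F_k=a_ke^k$ makes every $R_k$ vanish, by Lemmas 3.3 and 3.4. By Lemma 3.1, it is the only solution of $R_k=0$, $k<p$, with the given $F_2$. This proves (ii).

Under the conditions in (iii), $\operatorname{ord}T\ge5$, while $N\circ N$ has the nonzero leading term $e^2e^2=e^4$. So TP-SQP wins.

Conversely, suppose that TP-SQP wins. Then $p=\operatorname{ord}T\ge5$, so (ii) applies, and $N\circ N$ agrees with $(n_\varphi\circ n_\varphi)(e)=e^4+\cdots$ in all degrees below $p$. If $e^4\equiv0$, this series vanishes. That would give $\operatorname{ord}(N\circ N)\ge p$, a contradiction. ∎

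The next theorem translates these conditions into statements about $f$ and $h$. Put $\Phi(t)=\int_0^t\varphi$.

**Theorem 4.3**

*(i) Let $\operatorname{ord}T\ge p$, where $5\le p<\infty$. Then $Z=Z_0\oplus Z_1\oplus\dots\oplus Z_r$, with $Z_1,\dots,Z_r$ simple Euclidean Jordan algebras, and there are $\gamma_j>0$ with the following property. Every feasible $x$ near $x^*$ has the form $x=x^*+d+O(\|d\|^p)$ with $d=d_0+\dots+d_r\in Z$, and*

$$f(x)=f(x^*)+\tfrac12d_0^{\mathrm T}Hd_0+\sum_{j=1}^r\gamma_j\operatorname{tr}\Phi(d_j)+O(\|d\|^{p+1}).\tag{4.2}$$

*(ii) For analytic $f$ and $h$, TP-SQP reaches $u^*$ in one iteration from every nearby point if and only if $V$ is a Jordan algebra and*

$$\mathscr L(u^*+e)=\mathscr L(u^*)+\sum_{k\ge1}\frac{a_k}{k+1}\langle e^k,e\rangle .\tag{4.3}$$

*(iii) Let $K$ be any matrix of the form in Sect. 2 that satisfies (A-1) and (A-2). Every Jordan product on $V$ for which $\langle\cdot,\cdot\rangle$ is invariant and $\Lambda$ is an ideal comes from a problem as in (ii).*

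*Proof* We have $\mathscr L(u^*+e)-\mathscr L(u^*)=\int_0^1\langle F(se),e\rangle\,ds$. Also, in a Jordan algebra with an invariant form,

$$D\langle e^k,e\rangle\,v=(k+1)\langle e^k,v\rangle .$$

Indeed, invariance turns each of the $k+1$ terms of the product rule into $\langle e^k,v\rangle$ (compare [9, Lemma 3.5]). So (4.3) is equivalent to $F=\varphi(e)$, and (ii) follows from Theorem 4.2.

For (i), Theorem 4.2 shows that (4.3) holds up to $O(\|e\|^{p+1})$. By Theorem 4.1, $\Lambda$ is an ideal, and by invariance so is $\Lambda^\perp$. The quotient $\Lambda^\perp/\Lambda\cong Z$ is a Jordan algebra with the positive definite invariant form $d^{\mathrm T}Hd'$. Decompose it by Lemma 3.5.

For $e=(d,0)$ with $d\in Z$, the numbers $\langle e^k,e\rangle$ can be computed in the quotient. Hence $\mathscr L(x^*+d,\lambda^*)$ equals the right side of (4.2). Moreover $F_k(e)\in\Lambda^\perp$ for $k<p$, so $h(x^*+d)=O(\|d\|^p)$.

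By the implicit function theorem, the feasible points near $x^*$ are therefore $x=x^*+d+O(\|d\|^p)$. Since $\nabla_x\mathscr L(u^*)=0$,

$$f(x)=\mathscr L(x,\lambda^*)=\mathscr L(x^*+d,\lambda^*)+O(\|d\|^{p+1}).$$

For (iii), take $u^*=0$ and define $\mathscr L$ by (4.3). The series converges near $0$ by Lemma 3.4. Its Hessian at $0$ is $K$, and $F=\varphi(e)$. Since $\Lambda$ is an ideal, $F(e+\ell)-F(e)\in\Lambda\subset\Lambda^\perp$ for $\ell\in\Lambda$. Thus $\nabla_\lambda\mathscr L$ does not depend on $\lambda$, and $\mathscr L$ has the form $f(x)-\lambda^{\mathrm T}h(x)$. ∎

We next ask whether the higher order survives the perturbations

$$(\mathrm{EP}_{\xi,\eta}):\quad\min f(x)-\xi^{\mathrm T}x\quad\text{s.t.}\quad h(x)=\eta .$$

These add a linear function to $\mathscr L$. By the inverse function theorem, the small pairs $(\xi,\eta)$ correspond diffeomorphically to their KKT points $u$ near $u^*$, and (A-1) and (A-2) continue to hold there. Put

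$$\Psi(t)=\frac{(1+8t)^{9/4}-1}{180}-\frac t{10},\qquad\psi(t)=\Psi'(t)=t+t^2-2t^3+7t^4-\cdots .$$

**Theorem 4.4** *Suppose that TP-SQP has order at least four for $(\mathrm{EP}_{\xi,\eta})$ for all small $(\xi,\eta)$.*

*(i) For each of these problems TP-SQP ties, and $T(e)-N(N(e))=O(\|e\|^5)$.*

*(ii) Near $x^*$ the feasible set of (EP) is $x^*+Z$. In suitable linear coordinates $t_j$ on $Z$, and for some $r\ge0$,*

$$f(x^*+d)=f(x^*)+\sum_{j\le r}\gamma_j\Psi(t_j)+\tfrac12\sum_{j>r}t_j^2,\qquad\gamma_j>0.\tag{4.4}$$

*Conversely, if $m=0$, every objective of the form (4.4) satisfies the hypothesis.*

*Proof* Regard $K$ and the product as functions of $u$, and let $\partial_v$ denote differentiation with respect to $u$ in the direction $v$. By Theorem 4.2(i), the hypothesis says that, for all $u$ near $u^*$,

$$D^4\mathscr L[e,e,e,e]=-12\langle e^2,e^2\rangle .\tag{4.5}$$

By polarization, this is equivalent to $D^4\mathscr L[a,b,v,\cdot]=-4K\big((ab)v+(av)b+(bv)a\big)$. Differentiate $2K(ab)=D^3\mathscr L[a,b,\cdot]$ and use $(\partial_vK)w=2K(vw)$. For fixed $a$ and $b$ this gives

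$$\partial_v(ab)=-2(av)b-2(bv)a-4(ab)v.\tag{4.6}$$

*Part (i).* From (4.6), $\partial_ee^2=-8e^3$ and $\partial_ee^3=-2e^2e^2-14e^4$. Since $k!\,KF_k=\partial_e^k\nabla\mathscr L$,

$$F_4=-\tfrac12K^{-1}\partial_e(Ke^3)=6e^4+e^2e^2 .$$

By Lemma 3.2, the algebra is a Jordan algebra at every $u$. Induction using (4.6) now gives $\partial_ee^k=-8(k-1)e^{k+1}$. Hence $\partial_e(Ke^k)=(10-8k)Ke^{k+1}$, and

$$k!\,F_k=\prod_{j=1}^{k-1}(10-8j)\;e^k=\psi^{(k)}(0)\,e^k .$$

So $F$ has Taylor series $\psi(e)$. By (3.2) and (3.3), both $\tau_\psi$ and $n_\psi\circ n_\psi$ equal $t^4+O(t^5)$. By Lemma 3.3, $T$ and $N\circ N$ both have leading term $e^4$ if $e^4\not\equiv0$, and both have infinite order otherwise.

*Reduction of (ii) to $m=0$.* By Theorem 4.1, $\nabla^2h_i(x)$ annihilates $\ker A(x)$ for every $x$ near $x^*$. Along a segment $x(s)$ starting at $x^*$, the derivative $\dot A$ therefore satisfies $\dot A=\dot AA^+A$, where $A^+$ is the pseudoinverse. For $d\in Z$, the vector $A(x(s))d$ thus solves a homogeneous linear differential equation with zero initial value. So $\ker A(x)=Z$ near $x^*$, and the feasible set is locally $x^*+Z$.

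Let $\tilde f(d)=f(x^*+d)=\mathscr L(x^*+d,\lambda^*)$ for $d\in Z$. By (3.1), the algebra and form of $\tilde f$ at $d$ are those of the quotient $\Lambda^\perp/\Lambda$ at $u=(x^*+d,\lambda^*)$. Thus $\tilde f$ satisfies (4.5), and we may assume $m=0$.

*Part (ii) for $m=0$.* Rewrite (4.6) as

$$\partial_v(ab)=-2\delta(a,b)-6v(ab),\qquad\delta(a,b)=(va)b+a(vb)-v(ab).$$

Apply $\partial_v$ to the identity $e^4-e^2e^2=0$. The result is linear in the variation of the product.

The variation $\delta$ contributes nothing. Indeed, it is the derivative at $s=0$ of the products $S^{-1}((Sa)(Sb))$ with $S=I+sM_v$. These products are isomorphic to the given one, so they all satisfy the identity. The variation $v(ab)$ must therefore also contribute nothing:

$$ve^4+e(ve^3)+e(e(ve^2))-v(e^2e^2)-2e^2(ve^2)=0 .$$

For an idempotent $e=c$ this reads $M_c^3=M_c^2$, which excludes the eigenvalue $1/2$. So every simple ideal in Lemma 3.5 is $\mathbb R$. It follows that $f$ has the same Taylor polynomial of degree three at $x^*$ as a function of the form (4.4).

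Every function (4.4) satisfies (4.5), because it is separable and $\Psi''\Psi''''=-3(\Psi''')^2$. This proves the converse statement. Finally, along each ray from $x^*$, (4.5) gives an ordinary differential equation for the pair $(D^2f,D^3f)$ with smooth right side, as in [9, Lemma 3.6]. By uniqueness, $f$ coincides near $x^*$ with the function (4.4). ∎

In particular, TP-SQP never wins on an open set of small perturbations. For analytic data, the coefficients of $R_3$ are analytic in $u$. So either Theorem 4.4 applies, or the order is exactly three for almost every small $(\xi,\eta)$.

The order is a worst-case measure over starting points, while the remark in [3] concerns iteration counts. The next lemma connects the two. It uses the Green function of a superattracting fixed point, a standard tool in complex dynamics [12].

**Lemma 4.5** *Let $G$ be a real analytic map of $\mathbb R^q$ to itself, defined near $0$, of finite order $p\ge2$. Suppose that $G_p(v)=\mu v$ for some $v\in\mathbb C^q\setminus\{0\}$ and $\mu\ne0$. Then, for almost every small $e\in\mathbb R^q$, the first $k$ with $\|G^{\circ k}(e)\|\le\varepsilon$ is $\log_p\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

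*Proof* After rescaling, $G$ is holomorphic on the complex unit ball and satisfies $\|G(z)\|\le\|z\|^p$ there. We may take $\|v\|<1$. For $|s|<1$ and $\|z\|<1$, define

$$g_k(s,z)=p^{-k}\log\big\|s^{-p^k}G^{\circ k}(sz)\big\| .$$

The map inside the norm is holomorphic, and it equals $G_p^{\circ k}(z)$ at $s=0$. The functions $g_k$ are therefore plurisubharmonic, and they decrease with $k$.

Since $G_p^{\circ k}(v)=\mu^{(p^k-1)/(p-1)}v$, their limit $g$ is finite at $(0,v)$. So $g$ is plurisubharmonic and not identically $-\infty$ (see [13]). Such a function is finite at almost every real point. This follows by Fubini's theorem, one variable at a time, from the fact that polar subsets of $\mathbb C$ have zero length.

Fix a real $s\in(1/2,1)$ such that $g(s,z)$ is finite for almost every real $z$. Then $p^{-k}\log\|G^{\circ k}(e)\|$ has a finite negative limit for almost every real $e$ with $\|e\|<1/2$. The count follows. ∎

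Let $\rho$ be the limit, as $\varepsilon\to0$, of the number of TP-SQP iterations needed to reach error $\varepsilon$, divided by the number of Newton-SQP iterations from the same start.

**Theorem 4.6**

*(i) Let $f$ be a polynomial of degree at most three, and let each $h_i$ be a polynomial of degree at most two. If the KKT system has a real or complex solution other than $u^*$, then $\rho=\log2/\log3$ for almost every primal-dual start near $u^*$.*

*(ii) Let $m=0$, and let $f$ be analytic and not quadratic near $x^*$. For almost every small $\xi$, and almost every start near the corresponding minimizer,*

$$\rho=\begin{cases}1/2,&\text{if $f$ has the form (4.4)},\\ \log2/\log3\approx0.631,&\text{otherwise.}\end{cases}$$

*Proof* In (i), $F(e)=e+e^2$ exactly, so $N_2=e^2$ and $T_3=e^3$. If $F(w)=0$ with $w\ne0$, then $v=-w$ satisfies $v^2=v^3=v$. Apply Lemma 4.5 to $N$ and $T$.

In (ii), suppose first that $f$ has the form (4.4). Then $r\ge1$, and the algebra at every nearby point contains a nonzero idempotent. This idempotent is fixed by the leading terms $N_2=e^2$ and $T_4=e^4$. Lemma 4.5 gives $\rho=\log2/\log4$.

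Otherwise, Theorem 4.4 and analyticity show that $N_2\ne0$ and $T_3\ne0$ for almost every small $\xi$. Both maps are gradients, because $e^3$ is the gradient of $\langle e^2,e^2\rangle/4$. The form is positive definite. So maximizing the absolute value of each homogeneous potential on the unit sphere gives an eigenvector with nonzero eigenvalue. Lemma 4.5 applies with $p=2$ and $p=3$. ∎

Part (ii) also covers linear constraints, with feasible starts and the primal error. In that case the primal iterates of both methods are the unconstrained iterates for the restriction of $f$ to $x^*+Z$.

## 5 A Note on Other Second Phases

The Jordan identity is not an accident of the trapezoidal weights. Let $\theta\in\mathbb R$ and $d=N(e)-e$. Replace the averaged matrix $\frac12[F'(e)+F'(N(e))]$ by

$$S_\theta(e)=F'(e)+\tfrac12\int_0^1F''(e+s\theta d)[d]\,ds .$$

For $\theta\ne0$ this equals $(1-\frac1{2\theta})F'(e)+\frac1{2\theta}F'(e+\theta d)$. The values $\theta=1,\frac12,0$ give TP-SQP, the midpoint method and Halley's method.

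**Theorem 5.1** *For every $\theta$, order at least four implies (4.1). For $\theta\ne2/5$, order at least five implies that $V$ is a Jordan algebra. For $\theta=2/5$ and $m=0$, every cubic term of $f$ can be completed to give order at least five.*

*Proof* Put $R^\theta=S_\theta(e)e-F(e)$. For $\theta\neq0$, substitute $e+\theta d=(1-\theta)e+\theta N$ and expand. The terms of degree below three vanish, and

$$R^\theta_3=\big(\tfrac32\theta-1\big)F_3+e^3,\qquad R^\theta_4=\kappa F_4+eN_3+(1-\theta)F_3'(e)e^2,$$

where $\kappa=-3+6\theta-2\theta^2$. These formulas extend to $\theta=0$ by continuity. The proof of Theorem 4.1 does not use the coefficient of $F_3$, so it gives the first claim.

Suppose $R^\theta_3=0$. If $\theta=2/3$, then $e^3\equiv0$, so $e^4\equiv0$. Differentiating $e^3=0$ in the direction $e^2$ gives $e^2e^2+2e^4=0$, and Lemma 3.2 applies to this zero map.

If $\theta\ne2/3$, then $F_3=ce^3$ with $c=2/(2-3\theta)$. By (3.3), $R^\theta_4=\kappa F_4+\alpha e^4+\beta e^2e^2$, where

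$$\beta=(1-\theta)c,\qquad\alpha=2c-2+2\beta,\qquad\alpha-4\beta=\frac{2(5\theta-2)}{2-3\theta}.$$

For $\theta\ne2/5$, the equation $R^\theta_4=0$ and Lemma 3.2 give the second claim. For $\theta=2/5$, we have $\kappa=-23/25\ne0$, and both $e^3$ and $4e^4+e^2e^2$ are gradients. So the quartic and quintic terms of $f$ can be chosen to make $R_3^\theta=R_4^\theta=0$. ∎

This yields a several-variable counterpart of the exactness of Halley's method on linear fractional functions.

**Corollary 5.2** *Let $m=0$ and let $f$ be analytic. Halley's method reaches $x^*$ in one iteration from every nearby point if and only if, near $x^*$,*

$$f(x^*+d)=f(x^*)+\tfrac12d_0^{\mathrm T}Hd_0-\sum_{j=1}^r\gamma_j\big(\log\det(1_j-d_j)+\operatorname{tr}d_j\big).$$

*Here $\gamma_j>0$, and $\mathbb R^n=Z_0\oplus\dots\oplus Z_r$, where $Z_1,\dots,Z_r$ are simple Euclidean Jordan algebras with units $1_j$.*

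*Proof* Either condition implies that $V$ is a Jordan algebra, the first by Theorem 5.1. We have

$$R^0=-\sum_k\tfrac12(k-1)(k-2)F_k+\tfrac12F''(e)[N,e],$$

so $R^0=0$ determines all $F_k$ from $F_2$. Halley's method is exact for $\chi(t)=t/(1-t)$. The proof of Lemma 3.3 applies to $F''$ as well, so the unique solution is $F_k=e^k$. Integration and Lemma 3.5 give the formula. ∎

Up to affine and quadratic terms, these functions are the barriers of symmetric cones. This agrees with [9], whose differential equation is precisely the condition $R^0_3=0$ imposed at every point.

## 6 Examples

**Example 6.1** The test problems of [3] minimize $x_1+x_2$ on a circle and a multiple of $x_1x_2x_3$ on a sphere. In both, $\nabla^2h=2I$, so the order is exactly three by Theorem 4.1. In both, $-u^*$ is a second KKT point, so Theorem 4.6(i) applies. Four of the eight runs in [3, Table 1] show the ratio $1/2$ at a fixed tolerance. For almost every primal-dual start near a minimizer, the limiting ratio is $\log2/\log3$.

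**Example 6.2** Let $f(x)=\frac12(x_1^2+x_2^2)+x_1^2x_2+O(\|x\|^4)$. Then $ab=(a_1b_2+a_2b_1,\ a_1b_1)$. At $e=(1,0)$ we get $e^4=(0,1)$ and $e^2e^2=0$, so the algebra is not a Jordan algebra. No choice of the higher terms lets TP-SQP win.

**Example 6.3** On symmetric matrices, let

$$f(X)=\operatorname{tr}\big(\tfrac12X^2+\tfrac13X^3-\tfrac12X^4+\tfrac65X^5\big).$$

Near the local minimizer $0$ we have $T(X)=33X^5+O(\|X\|^6)$, whereas $N(N(X))=X^4+O(\|X\|^5)$. So TP-SQP wins.

**Example 6.4** Take $V=\mathbb R[z]/(z^3)$ and $e=x_1+x_2z-\lambda z^2$. Let $\langle a,b\rangle$ be the coefficient of $z^2$ in $ab$. Theorem 4.3(iii) produces the problem

$$\min\ \tfrac12x_2^2\,\varphi'(x_1)\quad\text{s.t.}\quad\varphi(x_1)=0 .$$

TP-SQP solves it in one iteration from every small $(x,\lambda)$, while Newton-SQP has order two.

## 7 Conclusion

Under (A-1) and (A-2), TP-SQP has higher order than two Newton-SQP steps only when the feasible set is flat to high order and the Lagrangian follows a fixed power series in a Jordan algebra. Such problems exist, but the advantage never holds on an open set of linear and right-hand-side perturbations.

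Our comparison counts subproblems, as in [3]. It does not credit TP-SQP for the evaluation of $\nabla f$ and $h$ that it saves. We have found the limiting ratio of iteration counts only for the classes in Theorem 4.6. For general nonlinear constraints, the leading error term may have no eigenvector with nonzero eigenvalue, and the ratio in that case remains open.
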